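# Compressed Sensing: The Limits of Sum of Squares Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lower bounds that semidefinite optimization can certify for $\ell_2$ regularized Compressed Sensing (CS). Bertsimas and Johnson identified the second order cone relaxation of this problem with basis pursuit denoising and proposed a sum of squares (SOS) hierarchy to improve on it. We determine how much the hierarchy gains for a $k$-sparse signal in $\mathbb R^n$ and $m$ Gaussian measurements. For $n\ge k^2$, a fixed regularization parameter $\gamma$, and $m$ polynomially smaller than $k^{3/2}$, even $n^{\Omega(1)}$ levels improve the cone bound by only $o(k)$. For signals with entries $0,\pm1$ and every $\gamma\in[1,\infty]$, we find the value of all levels from $2$ to $n^{\Omega(1)}$, up to an arbitrarily small power of $n$. It is
$$\min\{k,\ \max\{k/\sqrt\gamma,\ \sqrt k\,(m/\gamma)^{1/3},\ \sqrt m\}\}.$$
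The results use no hardness assumption. They rest on a new approximation theorem: after Gaussian smoothing, every bounded positive semidefinite matrix function is exponentially close to a sum of squares of low degree.

## 1 Introduction

Compressed Sensing asks for a sparse vector that explains a small number of linear measurements. Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\epsilon,\gamma>0$, Bertsimas and Johnson [1] consider the problem
$$\mathrm{OPT}=\min_{x\in\mathbb R^n}\ f(x):=\|x\|_0+\frac1\gamma\|x\|^2\quad\text{s.t.}\quad\|Ax-b\|^2\le\epsilon. \tag{1}$$
We also allow $\gamma=\infty$, which is the unregularized problem.

Discrete optimization proves that a solution of (1) is nearly optimal by computing a lower bound. The basic bound is the perspective, or second order cone, relaxation
$$\mathrm{SOC}=\min_{\|Ax-b\|^2\le\epsilon}\Phi(x):=\sum_i\phi(x_i),\qquad \phi(u)=\begin{cases}2|u|/\sqrt\gamma,&|u|\le\sqrt\gamma,\\ 1+u^2/\gamma,&|u|>\sqrt\gamma.\end{cases} \tag{2}$$
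Up to scaling, (2) has the value of basis pursuit denoising whenever the latter has a solution with $\|x\|_\infty\le\sqrt\gamma$.

The authors of [1] introduce an SOS hierarchy and prove that it is at least as strong as (2). They suggest stronger relaxations as a route to solving larger instances. We ask how much stronger the hierarchy is on the standard random model of CS.

### 1.1 Contributions and Structure

Fix $\eta>0$. In the model of Section 3, the following hold with high probability for a constant $c>0$. They hold even when the hierarchy may use an upper bound on the objective as an additional constraint.

1. **The hierarchy does not improve on basis pursuit.** If $\gamma$ is fixed and $k\le m\le n^{-\eta}\sqrt k\min\{k,\sqrt n\}$, then level $n^c$ has value $\mathrm{SOC}+o(k)$ (Theorem 7). This covers the classical regime $m\asymp k\log n$. The ratio $\mathrm{OPT}/\mathrm{SOC}$ can be an arbitrarily large constant.

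2. **The value of the hierarchy for every $\gamma$.** For signals with entries $0,\pm1$, $n\ge k^2$ and $m\gtrsim k\log n$, all levels from $2$ to $n^c$ are within a factor $O(n^\eta)$ of
$$V(m)=\min\Big\{k,\ \max\Big\{\frac{k}{\sqrt\gamma},\ \sqrt k\Big(\frac m\gamma\Big)^{1/3},\ \sqrt m\Big\}\Big\} \tag{3}$$
(Theorems 1 and 8). A bound of order $k$ therefore takes about $\min\{\gamma k^{3/2},k^2\}$ measurements once $\gamma$ is large. Recovering the signal takes only $O(k\log n)$.

3. **The square root barrier.** For $n^\eta\le m\le n^{1-\eta}$, level $n^c$ cannot certify a constant lower restricted isometry bound at sparsity $n^\eta\sqrt m$ (Corollary 9).

Section 2 reviews earlier work. Section 3 defines the hierarchy and shows what level $2$ certifies. Section 4 proves the approximation theorem and derives a general method for SOS lower bounds on Gaussian data. Section 5 uses this method to turn a randomized rounding into a feasible point of the hierarchy. Section 6 proves the three results above.

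**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{op}$ for the operator norm. The columns of $A$ are $A_i$, and $A_{\mathcal J}$ consists of those indexed by $\mathcal J$. The vector $x_{\mathcal J}$ agrees with $x$ on $\mathcal J$ and is zero elsewhere. We put $\Lambda=\lceil\log_2n\rceil+1$. Positive constants $c,C$ may change from line to line and may depend on parameters declared fixed. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

## 2 Literature Review

### 2.1 Conic Relaxations

Pilanci, Wainwright and El Ghaoui [2] give conditions under which the perspective relaxation of sparse ridge regression is exact. Dong, Chen and Linderoth [3] give a semidefinite strengthening, which is equivalent to Shor's relaxation [4]. Cifuentes and Li [5] obtain a vanishing gap for a semidefinite relaxation with Gaussian data when $m\gg k^2\log n$. These results concern particular relaxations of low degree. Our level $2$ certificate uses the $\ell_1$ inequality of [6] and the folklore bound by pairwise inner products (see [7]).

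### 2.2 Hardness of Certification

Evidence that restricted isometry is hard to certify beyond sparsity $\sqrt m$ comes from planted clique reductions [8] and from low degree polynomials [9]. Both hide a solution in data that still look random, a strategy called quiet planting [10]. We also plant a solution, and we convert the planting into an unconditional SOS lower bound.

### 2.3 Sum of Squares Lower Bounds

Our construction starts from the pseudo-calibration of Barak et al. [11]. Its difficult step is to prove that a moment matrix is positive semidefinite. This has been done by long, problem specific graph matrix arguments, for example for the Sherrington–Kirkpatrick model [12] and for sparse and tensor PCA [13]. The sparse PCA bound of [13] is the closest earlier result. It concerns sparse vectors that a Gaussian matrix stretches, whereas (1) requires sparse vectors that it maps near a prescribed point.

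Hopkins et al. [14] relate SOS to spectral tests and conjecture a general link with low degree polynomials. Theorem 3 proves a link of this kind for additive Gaussian models. The use of entropy to approximate a positive semidefinite function by low degree squares is due to Lee, Raghavendra and Steurer [15]. Their degree is polynomial in the inverse error. We need, and obtain, a degree that is polylogarithmic in it.

## 3 Formulation Properties

Fix $\eta\in(0,1)$ and $0\le\alpha_0<\alpha<1$, and let $n^\eta\le k\le m\le n$. The matrix $A$ has independent $N(0,1/m)$ entries. For deterministic $x^\star$ and $e$ we take
$$b=Ax^\star+e,\qquad \|x^\star\|_0=\|x^\star\|^2=k,\qquad\|e\|^2\le\alpha_0k,\qquad\epsilon=\alpha k.$$
As in [1], the tolerance is of the same order as $\|b\|^2$. Let $\mathcal S$ be the support of $x^\star$, and let $\Pi$ be the projection onto the range of $A_{\mathcal S}$. Standard Gaussian tail bounds [16] and union bounds give the following w.h.p.

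- **(G1)** $\|A_{\mathcal J}\|_{op}\le C\sqrt\Lambda$ whenever $|\mathcal J|\le m$. Hence $\|Av\|\le C\sqrt\Lambda(\|v\|+\|v\|_1/\sqrt m)$ for all $v$.
- **(G2)** $\frac12\le\|A_i\|^2\le2$, and $|A_i^TA_j|\le C\sqrt{\Lambda/m}$ for $i\ne j$.
- **(G3)** $\|A_{\mathcal S}\|_{op}\le3$. If $k=o(m)$, all singular values of $A_{\mathcal S}$ exceed $\frac12$. For distinct $i,j\notin\mathcal S$, we have $\|\Pi A_i\|^2\le2k/m$ and $|A_i^T\Pi A_j|\le C\sqrt{k\Lambda}/m$.
- **(G4)** $(1-o(1))k\le\|b\|^2\le5k$ and $\|A^Tb-x^\star\|_\infty\le C\sqrt{k\Lambda/m}$.

Introduce indicator variables $z$ and a cutoff $U$, and put
$$g_1=\epsilon-\|Ax-b\|^2,\qquad g_2=U-\sum_iz_i-\|x\|^2/\gamma.$$
A *pseudo-solution of level $d$* is a linear functional $\mathcal L$ on $\mathbb R[x,z]$ that vanishes on all multiples of $z_i^2-z_i$ and $x_iz_i-x_i$, and satisfies
$$\mathcal L(1)=1,\qquad\mathcal L(gF^2)\ge0\quad\text{for }g\in\{1,g_1,g_2,g_1g_2\},\ \deg F\le d. \tag{4}$$
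Let $\mathrm{SOS}_d$ be the infimum of the cutoffs $U$ that admit a pseudo-solution of level $d$. It is nondecreasing in $d$, and $\mathrm{SOC}\le\mathrm{SOS}_d\le\mathrm{OPT}$ for $d\ge1$. Applying $\mathcal L$ to a certificate from the level $d$ relaxation of [1] shows that $\mathrm{SOS}_d$ is at least the value of that relaxation.

We first record what a low level achieves.

**Theorem 1.** *Let $x^\star\in\{0,\pm1\}^n$, $\gamma\in[1,\infty]$ and $m\ge k\Lambda$. Then w.h.p. $\mathrm{SOS}_2\ge c\,V(m/\Lambda)$, where $c$ does not depend on $\gamma$.*

*Proof.* Let $\mathcal L$ have level $2$ and cutoff $U$. Put $m'=m/\Lambda$, $\bar x=\mathcal L(x)$, $X=\mathcal L(xx^T)$ and $q(\mathcal J)=\sum_{i\in\mathcal J}X_{ii}$.

The squares $(x_iz_j\pm x_jz_i)^2$ give $2|X_{ij}|\le\mathcal L(x_i^2z_j+x_j^2z_i)$. The inequality $\mathcal L(g_2x_i^2)\ge0$ gives $\sum_j\mathcal L(x_i^2z_j)\le UX_{ii}$. Hence, for every $\mathcal J$,
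$$\|\bar x_{\mathcal J}\|_1^2\le\sum_{i,j\in\mathcal J}|X_{ij}|\le Uq(\mathcal J). \tag{5}$$
Also $\mathcal L\|Ax\|^2\le Ck$ and $\|A\bar x-b\|^2\le\epsilon$. By (G4) and (5),
$$ck\le b^TA\bar x\le C\sqrt{Uq(\mathcal S)}+C\sqrt{k/m'}\sqrt{Uq(\mathcal S^c)}. \tag{6}$$

We treat the three terms of the maximum in (3). For finite $\gamma$ we have $q([n])\le\gamma U$, so (6) gives $U\ge ck/\sqrt\gamma$.

If $U\le c\sqrt{m'}$, then (G2) and (5) give $\mathcal L\|Ax\|^2\ge q([n])/4$. Thus $q([n])\le Ck$, and (6) gives $U\ge ck$. So $U\ge c\min\{k,\sqrt{m'}\}$.

The middle term matters only when $\gamma\le m'$. If the second summand in (6) is the larger one, then $U\ge c\sqrt{km'/\gamma}$. Otherwise $k^2\le CUq(\mathcal S)$. Since $Ax_{\mathcal S}=\Pi Ax-\Pi Ax_{\mathcal S^c}$, (G3) and (5) give
$$q(\mathcal S)\le Ck+C\big(k+U\sqrt{k\Lambda}\big)\gamma U/m.$$
In both cases $U\ge c\min\{k,\sqrt{km'/\gamma},\sqrt k(m'/\gamma)^{1/3}\}$. The second entry is at least the third, because $\gamma\le m'$. ∎

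**Remark 1.** Level $d+h$ dominates every branch-and-bound tree of depth $h$ that uses level $d$ at its nodes. The leaf indicators $\chi$ sum to $1$ and satisfy $\chi^2=\chi$ on binary $z$. For a leaf with $\mathcal L(\chi)>0$, the functional $F\mapsto\mathcal L(\chi F)/\mathcal L(\chi)$ is a pseudo-solution at that leaf. The limits in Section 6 therefore also apply to trees of depth $n^{\Omega(1)}$.

## 4 A Positivity Theorem for Gaussian Data

This section does not depend on the CS model. Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^p$, and put
$$T_\rho F(G)=\mathbb E_{G'}F\big(\rho G+\sqrt{1-\rho^2}\,G'\big),\qquad P_u=T_{e^{-u}}.$$
The operator $T_\rho$ multiplies the degree $i$ Hermite component $F_i$ by $\rho^i$. We use two standard facts [17], both valid for functions with values in a Hilbert space.

- **Hypercontractivity.** If $1<q'\le q$ and $\rho^2\le(q'-1)/(q-1)$, then $\|T_\rho F\|_{L^q}\le\|F\|_{L^{q'}}$. In particular, $\|F_i\|_{L^q}\le(q-1)^{i/2}\|F_i\|_{L^2}$ for $q\ge2$.
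- **Addition formula.** The component of $F(\sqrt{1-\theta}\,G+\sqrt\theta\,G')$ with degree $i$ in $G$ and degree $j$ in $G'$ has squared $L^2$ norm $\binom{i+j}j\theta^j(1-\theta)^i\|F_{i+j}\|_{L^2}^2$.

### 4.1 Smoothing Produces Sums of Squares

**Theorem 2.** *There is an absolute integer constant $C_0$ with the following property. Let $Y$ be a measurable function from $\mathbb R^p$ to symmetric $N\times N$ matrices, with $0\preceq Y\preceq I$. Let $R\ge\max\{2,\log N\}$ be an integer and $\rho=1/(C_0\sqrt R)$. Then there are finitely many matrix polynomials $H_l$ of degree at most $C_0R^2$ such that*
$$\Big\|T_\rho Y-\sum_lH_lH_l^T\Big\|_{L^2}\le e^{-R}.$$

The proof splits a square root of $Y$ by its degree in the added noise. The split creates no cross terms. Its high degree part therefore leaves a positive semidefinite remainder, which can be split again.

*Proof.* Call a sum $\sum_lH_lH_l^T$ as in the statement *admissible*. Expanding in Hermite polynomials of $G'$ shows that every $P_u$ preserves admissibility. Put $\tau=1/R$.

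*Claim.* If $0\preceq Y\preceq I$ and $\mu:=\mathbb E\operatorname{tr}Y\ge e^{-4R}$, then for some $s\le2\tau$ we can write $P_sY=\Sigma+Y'+E$, where $\Sigma$ is admissible and
$$0\preceq Y'\preceq I,\qquad\mathbb E\operatorname{tr}Y'\le\mu/e,\qquad\|E\|_{L^{1+\tau/8}}\le e^{-4R}.$$

*Step 1: a square root of mostly low degree.* Let $Y_u=P_uY$ and $h(u)=\mathbb E\operatorname{tr}(Y_u\log Y_u)$. Then $h\le0$, and Jensen's inequality gives $h\ge-\mu\log(N/\mu)\ge-5R\mu$. Cut $[0,\tau]$ into $50R$ intervals of length $\delta$. One of them, say $[u,u+\delta]$, satisfies $h(u)-h(u+\delta)\le\mu/10$.

Let $G^*$ be an $e^{-\delta}$-correlated copy of $G$. Put $X=Y_u(G)$ and $W=\mathbb E[X\mid G^*]=Y_{u+\delta}(G^*)$. The range of $X$ lies in that of $W$ almost surely. For scalars,
$$x\log x-x\log w-x+w\ge(\sqrt x-\sqrt w)^2.$$
Apply this to all pairs of eigenvalues of $X$ and $W$, weighted by the squared inner products of the eigenvectors. We obtain
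$$\mathbb E\|X^{1/2}-W^{1/2}\|^2\le\mathbb E\operatorname{tr}(X\log X-X\log W-X+W)=h(u)-h(u+\delta).$$
Let $B=Y_u^{1/2}$, so that $\|B\|_{L^2}^2=\mu$. Conditional expectation is the best predictor of $B(G)$ from $G^*$. Hence $\sum_i(1-e^{-2\delta i})\|B_i\|_{L^2}^2\le\mu/10$, and
$$\sum_{i>1/\delta}\|B_i\|_{L^2}^2\le\mu/8. \tag{7}$$

*Step 2: splitting.* Let $\theta=1-e^{-2\tau}\in[\tau,2\tau]$ and $J=500R$. Write
$$B\big(\sqrt{1-\theta}\,G+\sqrt\theta\,G'\big)=B^-+B^+,$$
where $B^-$ collects the Hermite components of degree at most $J$ in $G'$. Orthogonality in $G'$ gives, for each $G$,
$$P_{u+\tau}Y=\mathbb E_{G'}[B^-(B^-)^T]+\mathbb E_{G'}[B^+(B^+)^T].$$
Both terms lie between $0$ and $I$. Let $Y'$ be the second. The addition formula, (7) and Markov's inequality give
$$\mathbb E\operatorname{tr}Y'=\sum_i\|B_i\|_{L^2}^2\Pr[\mathrm{Bin}(i,\theta)>J]\le\frac\mu8+\frac{\mu\theta}{\delta J}\le\frac\mu8+\frac\mu5\le\frac\mu e.$$

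*Step 3: truncation.* View $B^-$ as a function of $G$ with values in the Hilbert space of matrix functions of $G'$. Its norm is at most $\sqrt N$ at every point. Since $\Pr[\mathrm{Bin}(l,\theta)\le J]\le2^J(1-\theta/2)^l$, the addition formula bounds its degree $i$ component by
$$\|B^-_i\|_{L^2}^2\le N2^Je^{-\tau i/2}.$$
With $q=2+\tau/4$, hypercontractivity gives $\|B_i^-\|_{L^q}\le(N2^J)^{1/2}e^{-\tau i/8}$.

Let $H=\sum_{i\le C_0R^2}B_i^-$. For large $C_0$ we get $\|B^--H\|_{L^q}\le e^{-6R}$. The function $\Sigma=\mathbb E_{G'}[HH^T]$ is admissible. By Hölder's inequality, it differs from $\mathbb E_{G'}[B^-(B^-)^T]$ in $L^{q/2}$ by at most $e^{-6R}(2\sqrt N+1)\le e^{-4R}$. This proves the claim.

*Step 4: iteration.* Apply the claim to $Y$, then to $Y'$, and so on. After at most $5R$ rounds the remainder has expected trace below $e^{-4R}$, and hence $L^2$ norm below $e^{-2R}$. The total smoothing time is at most $10$, and each $P_s$ contracts every $L^q$. Therefore $P_{10}Y$ is the sum of an admissible function, an error of $L^2$ norm at most $e^{-2R}$, and an error of $L^{1+\tau/8}$ norm at most $5Re^{-4R}$.

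For large $C_0$ we have $T_\rho=T_{\rho'}P_{10}$ with $\rho'^2\le\tau/8$. By hypercontractivity, the final $L^2$ error is at most $e^{-2R}+5Re^{-4R}\le e^{-R}$. ∎

### 4.2 From Planted Models to Moment Matrices

A *pseudo-expectation of level $h$* on $\{\pm1\}^M$ is a linear functional $\mathcal P$ on all functions on the cube, with $\mathcal P1=1$ and $\mathcal PF^2\ge0$ for $\deg F\le h$. It obeys Cauchy–Schwarz in degree at most $h$, and $|\mathcal P\chi|\le1$ for monomials $\chi$ of degree at most $2h$. The product $\mathcal P\otimes\mathcal P$ is nonnegative on squares of polynomials of degree at most $h$ in each copy.

For a map $\Theta:\{\pm1\}^M\to\mathbb R^p$, let $L=\exp(\langle\Theta,G\rangle-\|\Theta\|^2/2)$. This is the density of $N(\Theta,I)$ relative to $N(0,I)$. Its Hermite component $L_j$ is homogeneous of degree $j$ in $\Theta$. For two shifts, $\mathbb E_G[L_jL_j']=\langle\Theta,\Theta'\rangle^j/j!$. Following [11], define
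$$\Psi_G[F]=\sum_{j\le D}\mathcal P[FL_j]. \tag{8}$$

**Theorem 3.** *Let $\boldsymbol\chi$ be the vector of the $N$ monomials of degree at most $h$. Take $R,\rho$ as in Theorem 2 and $D=2C_0R^2$. Suppose $\Theta$ has degree at most $\lambda$, $\mathcal P$ has level $2h+\lambda D$, and for some $\sigma\le\rho/2$,*
$$\|\mathcal P\Theta^{\otimes2j}\|\le\sigma^{2j}\qquad(1\le j\le D).$$
*Then:*

1. *$\|\mathcal P[\chi L_j]\|_{L^2}\le\sigma^j$ for $j\le D$ and every monomial $\chi$ of degree at most $2h$.*
2. *The negative part $K_-$ of the matrix $K(G)=\Psi_G[\boldsymbol\chi\boldsymbol\chi^T]$ satisfies $\mathbb E\operatorname{tr}K_-\le2Ne^{-R}$.*

*Proof.* Let primes denote the second copy. Part 1 follows from Cauchy–Schwarz:
$$j!\,\|\mathcal P[\chi L_j]\|_{L^2}^2=(\mathcal P\otimes\mathcal P)[\chi\chi'\langle\Theta,\Theta'\rangle^j]\le\big((\mathcal P\otimes\mathcal P)\langle\Theta,\Theta'\rangle^{2j}\big)^{1/2}=\|\mathcal P\Theta^{\otimes2j}\|.$$

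Define $K^*$ in the same way as $K$, with $\Theta/\rho$ in place of $\Theta$. Then $K=T_\rho K^*$, and part 1 gives $\|K^*\|_{L^2}\le2N$. Let $Y(G)$ be the projection onto the negative eigenspace of $K(G)$, and let $\Sigma=\sum_lH_lH_l^T$ be given by Theorem 2. Since $T_\rho$ is self-adjoint,
$$-\mathbb E\operatorname{tr}K_-=\mathbb E\langle T_\rho Y,K^*\rangle\ge\mathbb E\langle\Sigma,K^*\rangle-2Ne^{-R}.$$
The degree of $\Sigma$ is at most $D$, so the truncation in (8) does not affect the last pairing. Thus
$$\mathbb E\langle\Sigma,K^*\rangle=\sum_l\mathbb E_G\,\mathcal P\big\|H_l(G+\Theta/\rho)^T\boldsymbol\chi\big\|^2\ge0,$$
because the polynomials being squared have degree at most $h+\lambda D/2$ on the cube. ∎

## 5 Constructing Pseudo-Solutions

Randomized rounding turns a fractional solution into a sparse vector of low cost, but it violates the measurements. We show that the hierarchy accepts a repair of this error by a few unused columns.

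A *rounding scheme* is a vector function $x(\omega)$ on a cube whose coordinates are divided into groups. Each group depends only on its own block of at most $\Lambda$ bits, and the blocks are disjoint. We put
$$\operatorname{cost}(x)=\sum_{\text{groups }\mathcal J}\max_\omega f(x_{\mathcal J}(\omega)).$$
A function is *additive* if it is a sum of functions of single blocks, in which case its degree is at most $\Lambda$. All cubes below have at most $n\Lambda$ bits, and so at most $n^{2h}$ monomials of degree at most $h$.

For an additive map $r$ into $\mathbb R^m$, we call $(\mathcal P,r)$ *$(d,\kappa)$-spread* if $\mathcal P$ has level $d^2$ and
$$\|\mathcal Pr^{\otimes j}\|^2\le\kappa^j\qquad(1\le j\le d).$$
For a true distribution, the left side is the $j$th moment of the inner product of two independent copies of $r$.

The repairs use the following scheme. Let $\ell$ be a power of two with $t\ell\le n$. The vector $v\in\{0,\pm1\}^{t\ell}$ has $t$ groups of size $\ell$. Each group has one nonzero entry, with uniform position and sign. Let $t_*$ satisfy
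$$n^\eta\sqrt m\le t_*\le C\min\{t,\sqrt{t\ell}\}.$$
For independent copies, $\langle v,v'\rangle$ is a sum of $t$ independent centered variables bounded by $1$, with total variance $t/\ell$. Bernstein's inequality gives
$$0\le\mathbb E\langle v,v'\rangle^j\le\big(Cj(1+\sqrt{t/\ell})\big)^j\le(Cjt/t_*)^j. \tag{9}$$

### 5.1 Reducing the Residual

**Lemma 4.** *Let $n^{\Omega(1)}\le d\le n^{\eta/200}$, and let $(\mathcal P,r)$ be $(d^8,\kappa)$-spread. Assume that $\kappa$, $1/\kappa$ and $\max\|r\|$ are $n^{O(1)}$. Let $B\in\mathbb R^{m\times t\ell}$ have independent $N(0,1/m)$ entries, and put $a^2=n^{\eta/4}m\kappa/(tt_*)$. Then w.h.p. there is a pseudo-expectation $\mathcal P^+$, on the cube enlarged by the bits of $v$, such that $(\mathcal P^+,r+aBv)$ is $(d,n^{-\eta/2}\kappa)$-spread.*

*Proof.* Let $\mathcal Q$ be the product of $\mathcal P$ with the uniform distribution on the new bits. Put
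$$G=\sqrt m\,B,\qquad\Theta=-\frac{\sqrt m}{at}\,rv^T,\qquad g=\frac{(G-\Theta)v}{\sqrt t}.$$
Since $\|v\|^2=t$, we have $r+aBv=a\sqrt{t/m}\,g$. Let $\sigma=n^{-\eta/10}$. For $i+j\le d^8$, (9) gives
$$\|\mathcal Q[v^{\otimes j}\otimes\Theta^{\otimes i}]\|^2=\Big(\frac m{a^2t^2}\Big)^i\|\mathcal Pr^{\otimes i}\|^2\,\mathbb E\langle v,v'\rangle^{i+j}\le\Big(\frac{Cd^8t}{t_*}\Big)^j\sigma^{2i}. \tag{10}$$

*Positivity.* By (10) with $j=0$, Theorem 3 applies to $\mathcal Q$ with $h=d^2$, $R=d^3$ and $\lambda=2\Lambda$. Here $D=2C_0d^6$. By Markov's inequality, w.h.p. $\Psi_G[1]\in[\frac12,2]$ and $K(G)\succeq-e^{-R/2}I$. The uniform distribution has moment matrix $I$. Hence
$$\mathcal P^+=\frac{\Psi_G+e^{-R/2}\,\mathbb E_{\rm unif}}{\Psi_G[1]+e^{-R/2}}$$
is a pseudo-expectation of level $d^2$.

*Hermite moments of $g$.* Fix $1\le j\le d$. Let $\mathrm{He}_j(g)$ be the Hermite tensor with leading term $g^{\otimes j}$, and let $W$ be its entry $(i_1,\dots,i_j)$. The operator $\partial^*_{il}=G_{il}-\partial/\partial G_{il}$ raises Hermite degree by one, and
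$$\partial^*_{il}(FL)=\big((G-\Theta)_{il}F-\partial F/\partial G_{il}\big)L.$$
The Hermite recursion therefore gives
$$WL=t^{-j/2}\sum_{l_1,\dots,l_j}v_{l_1}\cdots v_{l_j}\,\partial^*_{i_1l_1}\cdots\partial^*_{i_jl_j}L. \tag{11}$$

As a function of $G$, $WL_i$ has Hermite degrees between $i-j$ and $i+j$. So the part of $\Psi_G[W]$ of degree at most $D-j$ is obtained from the right side of (11) by replacing $L$ with $\sum_{i\le D-2j}L_i$ and applying $\mathcal Q$.

For polynomials $u_l$ of degree less than $s$ we have $\|\sum_l\partial_{il}^*u_l\|_{L^2}^2\le s\sum_l\|u_l\|_{L^2}^2$. This is dual to the bound $\|\nabla F\|_{L^2}^2\le s\|F\|_{L^2}^2$ for $\deg F\le s$. Apply it $j$ times, use (10), and sum over the $m^j$ entries. The low degree parts have total squared norm at most
$$\Big(\frac{mD}t\Big)^j\sum_{i\le D-2j}\frac{\|\mathcal Q[v^{\otimes j}\otimes\Theta^{\otimes i}]\|^2}{i!}\le2\Big(\frac{Cd^{16}m}{t_*}\Big)^j.$$

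The remaining part of $\Psi_G[W]$ is an orthogonal projection of $\sum_{D-2j<i\le D}\mathcal Q[WL_i]$. Expand $W$ in monomials on the cube. They have degree at most $j\Lambda$, there are at most $n^{2j\Lambda}$ of them, and each coefficient has $L^4$ norm $n^{O(j)}$ as a function of $G$. By Theorem 3 and hypercontractivity, $\|\mathcal Q[\chi L_i]\|_{L^4}\le(\sqrt3\sigma)^i$. These parts thus have total squared norm at most $n^{O(d\Lambda)}(\sqrt3\sigma)^{D}\le e^{-d^5}$.

Since $t_*\ge n^\eta\sqrt m$, we conclude that
$$\mathbb E_G\|\Psi_G[\mathrm{He}_j(g)]\|^2\le(n^{-\eta/2}\sqrt m)^j.$$
So w.h.p. $\|\Psi_G[\mathrm{He}_j(g)]\|\le m^{j/4}$ for all $1\le j\le d$.

*Ordinary moments.* The tensor $g^{\otimes j}$ is a sum of at most $j^j$ permuted copies of tensors $\mathrm{He}_{j-2i}(g)\otimes I_m^{\otimes i}$, one for each partial pairing of its indices. Hence $\|\Psi_G[g^{\otimes j}]\|\le2j^jm^{j/4}$. The uniform part of $\mathcal P^+$ contributes at most $e^{-R/2}n^{O(d)}=o(1)$ w.h.p. Thus $\|\mathcal P^+g^{\otimes j}\|\le(5d)^jm^{j/4}$, and
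$$\|\mathcal P^+(r+aBv)^{\otimes j}\|^2\le\Big(\frac{25d^2a^2t}{\sqrt m}\Big)^j\le(n^{-\eta/2}\kappa)^j.\qquad∎$$

### 5.2 Enforcing the Constraint Exactly

Condition (4) asks for more than small moments of the residual. Rerandomizing a few bits gives the slack needed to satisfy it exactly.

**Lemma 5.** *Let $(\mathcal P,r)$ be $(d^4,\kappa)$-spread on $\{\pm1\}^M$, where $n^{\Omega(1)}\le d\le M$ and $\sqrt m\,\kappa\le1/n$. Suppose that flipping one bit changes $r$ by at most $w$ in norm, where $w\ge1$. Then some pseudo-expectation $\mathcal P'$ of level $d$ satisfies*
$$\mathcal P'[(5d^2w^2-\|r\|^2)F^2]\ge0\qquad(\deg F\le d).$$

*Proof.* Choose a uniform set $\mathcal J$ of $d$ bits. Let $\xi$ consist of uniform signs on $\mathcal J$ and ones elsewhere. Put $F_\xi(\omega)=F(\omega\circ\xi)$, where $\circ$ is the entrywise product, and $\mathcal P'F=\mathbb E_\xi\mathcal PF_\xi$. Let $N\le n^{2d}$ count the monomials of degree at most $d$, and let $F=\sum_{|\mathcal I|\le d}\hat F_{\mathcal I}\chi_{\mathcal I}$ with $\sum\hat F_{\mathcal I}^2=1$.

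Choose $\mathcal I$ to maximize $(2N)^{|\mathcal I|}|\hat F_{\mathcal I}|$. Then
$$|\hat F_{\mathcal I}|\ge(2N)^{-d}N^{-1/2},\qquad\sum_{\mathcal K\supsetneq\mathcal I}|\hat F_{\mathcal K}|\le|\hat F_{\mathcal I}|/2.$$
With probability at least $1/N$ we have $\mathcal J\supseteq\mathcal I$. Given such a set $\mathcal J$, Parseval's identity in $\xi$ and Cauchy–Schwarz give
$$\mathbb E_\xi\mathcal PF_\xi^2\ge\Big(\sum_{\mathcal K:\,\mathcal K\cap\mathcal J=\mathcal I}\hat F_{\mathcal K}\,\mathcal P\chi_{\mathcal K\setminus\mathcal I}\Big)^2\ge\hat F_{\mathcal I}^2/4.$$
Therefore $\mathcal P'F^2\ge(2N)^{-2d-2}$.

Let $u=\|r\|^2/(dw)^2$ and $J=d^3$. Pairing $\mathcal Pr^{\otimes8J}$ with $I_m^{\otimes4J}$ gives $\mathcal Pu^{4J}\le(\sqrt m\,\kappa)^{4J}\le n^{-4J}$. The univariate polynomial $1-u+u^{2J}$ is nonnegative, so it is a sum of squares. Since $\mathcal PF_\xi^4\le N^2$,
$$\mathcal P[(1-u)F_\xi^2]\ge-\mathcal P[u^{2J}F_\xi^2]\ge-Nn^{-2J}.$$

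Finally, $\delta=r_\xi-r$ depends on at most $d\Lambda$ bits and has norm at most $dw$. We have the identity
$$5d^2w^2-\|r_\xi\|^2=d^2w^2+2d^2w^2(1-u)+2(d^2w^2-\|\delta\|^2)+\|r-\delta\|^2.$$
The last two terms are sums of squares of polynomials of degree at most $d\Lambda$. Multiply by $F_\xi^2$ and apply $\mathbb E_\xi\mathcal P$. The result is at least $d^2w^2\big((2N)^{-2d-2}-2Nn^{-2d^3}\big)$, which is positive for large $n$. ∎

### 5.3 Completing a Rounding Scheme

**Theorem 6.** *Let $A=[A^{(0)},A^{(1)}]$, where $A^{(0)}$ and $b$ are fixed, and $A^{(1)}$ has $n_1$ columns with independent $N(0,1/m)$ entries. Let $x$ be a rounding scheme on the columns of $A^{(0)}$, with mean $\bar x$, and put $r=A^{(0)}(x-\bar x)$. Suppose that flipping one bit changes $r$ by at most $w$, and that*
$$\|\mathbb Er^{\otimes j}\|^2\le(j\kappa)^j\quad(j\ge1),\qquad1\le w,\kappa\le n^2.$$
*Let $t=o(n_1)$ satisfy $t_*:=\min\{t,\sqrt{n_1}\}\ge n^\eta\sqrt m$, and put*
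$$a^2=\frac{n^{\eta/2}m\kappa}{tt_*},\qquad\Delta=n^{\eta/4}(w+a).$$
*Then for some $c=c(\eta)>0$ the following hold w.h.p.*

1. *There is a rounding scheme $y$ on the columns of $A^{(1)}$ with $O(t)$ nonzero groups, each having one nonzero entry of a fixed magnitude at most $a$. There is a pseudo-expectation $\mathcal P'$ of level $d=\lfloor n^{2c}\rfloor$ with $\mathcal P'[(\Delta^2-\|r+A^{(1)}y\|^2)F^2]\ge0$ for $\deg F\le d$.*
2. *If $\|A^{(0)}\bar x-b\|+\Delta<\sqrt\epsilon$, then $\mathrm{SOS}_{\lfloor n^c\rfloor}\le\operatorname{cost}(x)+O(t+ta^2/\gamma)$.*

*Proof.* Let $Q=\lceil10/\eta\rceil$ and $d_i=d^{4\cdot8^{Q-i}}$ for $0\le i\le Q$. Choose $c$ so that $d_0\le n^{\eta/200}$. Let $\ell$ be the largest power of two with $Qt\ell\le n_1$, and take $Q$ disjoint sets of $t\ell$ columns of $A^{(1)}$.

Under the uniform distribution, $r$ is $(d_0,d_0\kappa)$-spread. Apply Lemma 4 to each set of columns in turn, conditioning on the earlier sets. Let $y$ collect the scaled copies of $v$. Their amplitudes are at most $a$.

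The final residual $\tilde r=r+A^{(1)}y$ is $(d^4,n^{-2})$-spread. By (G2), flipping one bit changes it by at most $3(w+a)$. Lemma 5 now gives part 1.

For part 2, substitute $(x(\omega),y(\omega))$ and its support indicators into polynomials in the decision variables. Let $\mathcal L$ be $\mathcal P'$ composed with this substitution. The indicator equations hold pointwise. With $U=\operatorname{cost}(x)+\operatorname{cost}(y)$, the polynomial $g_2$ becomes a sum of nonnegative functions of single blocks. Each of these is the square of a polynomial of degree at most $\Lambda$.

Put $r_0=A^{(0)}\bar x-b$, $s=\sqrt\epsilon-\Delta$ and $\lambda=\Delta/s$. Then $g_1$ becomes
$$(1+1/\lambda)(\Delta^2-\|\tilde r\|^2)+(1+\lambda)(s^2-\|r_0\|^2)+\|\tilde r-\lambda r_0\|^2/\lambda.$$
Substitution multiplies degrees by at most $\Lambda$, and $(n^c+2)\Lambda\le d$. So part 1 implies all the inequalities in (4). ∎

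## 6 The Value of the Hierarchy

We now choose the rounding schemes. If the rounding error $h=x-\bar x$ is supported on a fixed set $\mathcal J$, and $h'$ is an independent copy, then
$$\|\mathbb E(Ah)^{\otimes j}\|^2\le\|A_{\mathcal J}\|_{op}^{2j}\,\mathbb E\langle h,h'\rangle^j. \tag{12}$$
The inner product $\langle h,h'\rangle$ is a sum of independent centered terms, one for each group.

### 6.1 Comparison with Basis Pursuit

**Theorem 7.** *Fix $\gamma\in(0,\infty)$, and suppose that $k\le m\le n^{-\eta}\sqrt k\min\{k,\sqrt n\}$. There is $c>0$ such that w.h.p., for all $1\le d\le n^c$,*
$$\mathrm{SOC}\le\mathrm{SOS}_d\le\mathrm{SOC}+o(k).$$

*Proof.* After halving $\eta$, the hypothesis holds with $n^{-2\eta}$. It implies $n^{4\eta}\le k\le n^{1-4\eta}$. Put $\zeta=\sqrt k\,\Lambda^{-1/4}$.

*Reserving columns.* Fix a set $\mathcal D\subseteq\mathcal S^c$ of size $n_1=\lfloor n/\Lambda^3\rfloor$. Let $A^{(1)}=A_{\mathcal D}$, and let $A^{(0)}$ contain the other columns.

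Let $x^\circ$ be the optimal solution of (2) with least Euclidean norm. It is unique, and $\Phi(x^\circ)\le f(x^\star)=O(k)$. Its coordinates outside $\mathcal S$ are exchangeable, so $\mathbb E\Phi(x^\circ_{\mathcal D})=O(k/\Lambda^3)$. Hence w.h.p. $\Phi(x^\circ_{\mathcal D})\le k/\Lambda^2$. Since $\phi(u)\ge\max\{2|u|/\sqrt\gamma,u^2/\gamma\}$, (G1) gives $\|Ax^\circ_{\mathcal D}\|\le\zeta$.

Let $\lambda=2\zeta/(\sqrt\epsilon-\|e\|)=o(1)$. The vector $(1-\lambda)x^\circ_{\mathcal D^c}+\lambda x^\star$ has residual norm at most $\sqrt\epsilon-\zeta$. By convexity,
$$\min\{\Phi(x):\ x_{\mathcal D}=0,\ \|Ax-b\|\le\sqrt\epsilon-\zeta\}\le\mathrm{SOC}+o(k). \tag{13}$$

*Rounding.* Problem (13) depends only on $(A^{(0)},b)$, and we condition on these data. Choose a minimizer $x^0$ for which $\mathcal J=\{i:0<|x_i^0|<\sqrt\gamma\}$ is smallest. Then $|\mathcal J|\le m$. Otherwise we could move along a kernel vector of $A_{\mathcal J}$, without increasing the locally linear objective, until a coordinate left $\mathcal J$.

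Give $i\in\mathcal J$ the weight $p_i=|x_i^0|/\sqrt\gamma$. Divide $\mathcal J$ into groups of total weight between $\Lambda$ and $\Lambda+1$, allowing one lighter group. There are $O(k/\Lambda)$ groups.

In each group we use systematic sampling. Place half-open intervals of lengths $p_i$ end to end, and draw $\theta$ uniformly from $2^{-\Lambda}\mathbb Z\cap[0,1)$. Set $x_i=\sqrt\gamma\operatorname{sign}(x_i^0)$ if interval $i$ meets $\theta+\mathbb Z$, and $x_i=0$ otherwise. Outside $\mathcal J$, keep $x=x^0$.

A group selects at most its weight plus one coordinates, and each selected coordinate costs $2$. Hence
$$\operatorname{cost}(x)\le\Phi(x^0)+O(k/\Lambda).$$
Each selection probability is within $2^{-\Lambda}$ of $p_i$, so $\|A(\bar x-x^0)\|\le1$. Each group contributes a term of size $O(\Lambda)$ to $\langle h,h'\rangle$. By Hoeffding's inequality, (12) and (G1), we may take $\kappa=C\Lambda^2\sqrt k$ and $w=C\Lambda$.

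*Completion.* Apply Theorem 6 with $t=\lceil k/\Lambda\rceil$. We have
$$t_*\ge\frac{\min\{k,\sqrt n\}}{\Lambda^2}\ge\frac{n^{2\eta}m}{\Lambda^2\sqrt k}\ge n^\eta\sqrt m.$$
It follows that $a^2\le Cn^{-3\eta/2}\Lambda^5\le1$ and $\Delta=O(n^{\eta/4}\Lambda)=o(\zeta)$. Part 2 of Theorem 6 bounds the hierarchy by $\Phi(x^0)+O(k/\Lambda)$, and (13) finishes the proof. ∎

**Remark 2.** Let $x^\star\in\{0,\pm1\}^n$ and $\gamma\ge1$. Then $\mathrm{SOC}\le2k/\sqrt\gamma$. If $m/(k\log n)\to\infty$, then restricted isometry of $A$, after projecting away from $e$, gives $\mathrm{OPT}\ge(1-\alpha-o(1))k$. So Theorem 7 exhibits a ratio of order $\sqrt\gamma$ at level $n^c$. The exponent $3/2$ is best possible: Theorem 1 gives $\mathrm{SOS}_2\ge ck$ once $m\ge\gamma k^{3/2}\Lambda$, with $c$ independent of $\gamma$.

### 6.2 Dependence on $\gamma$

The parameter $\gamma$ may now vary with $n$.

**Theorem 8.** *Let $x^\star\in\{0,\pm1\}^n$, $\gamma\in[1,\infty]$, $n\ge k^2$ and $m\ge k\Lambda$. There are $c,C>0$, independent of $\gamma$, such that w.h.p., for all $2\le d\le n^c$,*
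$$c\,V(m/\Lambda)\le\mathrm{SOS}_d\le Cn^\eta\,V(m).$$

*Proof.* The lower bound is Theorem 1. Put $t=\lceil2n^\eta V(m)\rceil$. If $t>k$, the upper bound follows from $f(x^\star)\le2k$. Otherwise $V(m)$ equals the maximum in (3), so
$$t\ge k/\sqrt\gamma,\qquad t^3\ge n^{3\eta}k^{3/2}m/\gamma,\qquad t\ge2n^\eta\sqrt m. \tag{14}$$

Let $q$ be the largest power of two with $q\le k/t$. Divide $\mathcal S$ into groups of size $q$, and divide the remainder according to its binary expansion. This gives at most $2t+\Lambda$ groups. In each group, keep one uniformly chosen coordinate of $x^\star$ and multiply it by the size of the group. The scheme has mean $x^\star$. Its cost is $O(t+tq^2/\gamma)=O(t)$.

A group of size $s$ contributes $s^2\mathbf 1[\text{the two choices agree}]-s$ to $\langle h,h'\rangle$. These terms are bounded by $q^2$ and have total variance at most $kq^2$. Also $q\le\sqrt k$. By Bernstein's inequality, (12) and (G3), we may take $\kappa=Ck^{3/2}/t$ and $w=Ck/t$.

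Apply Theorem 6 with $A^{(0)}=A_{\mathcal S}$ and $n_1=n-k$. Since $n\ge k^2$, we have $t_*\ge t/2\ge n^\eta\sqrt m$. By (14) and $m\ge k$,
$$a^2\le\frac{Cn^{\eta/2}mk^{3/2}}{t^3}\le n^{-2\eta}\min\{\gamma,k\},\qquad w\le Cn^{-\eta}\sqrt k.$$
Thus $\Delta=o(\sqrt k)$, and $\|e\|+\Delta<\sqrt\epsilon$. Theorem 6 gives $\mathrm{SOS}_d=O(t)$. ∎

**Remark 3.** If $\gamma\ge k$, then $V(m)=\min\{k,\sqrt m\}$. In our normalization this includes the default $\gamma=\sqrt n$ of [1], and it includes the unregularized problem. With $m\asymp k\log n$, the hierarchy then certifies only about $\sqrt k$ nonzero entries.

### 6.3 Restricted Isometry

**Corollary 9.** *Let $n^\eta\le m\le n^{1-\eta}$. For some $c>0$, w.h.p. there is a pseudo-solution of level $\lfloor n^c\rfloor$ for the constraints*
$$g_1=m^{-1/2}-\|Ax\|^2,\qquad g_2=n^\eta\sqrt m-\sum_iz_i$$
*that also vanishes on all multiples of $\|x\|^2-1$.*

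*Proof.* Apply Theorem 6 with $\eta'=\eta/4$ and $t=\lceil n^{\eta'}\sqrt m\rceil$. Start from the scheme $v$ of Section 5, with its group size chosen so that it uses between $m$ and $2m$ columns. Its mean is zero, and these columns have operator norm at most $3$ w.h.p.

By the first upper bound in (9) and by (12), we may take $\kappa=Ct/\sqrt m$ and $w=C$. Then $t_*=t$, $a\le1$ and $\Delta^2=O(n^{\eta'/2})\le t/\sqrt m$. The completed scheme has a constant number $O(t)$ of nonzero entries and a constant squared norm of at least $t$. Normalize it and substitute as in the proof of Theorem 6. ∎

## 7 Conclusion

For Gaussian measurements, $n\ge k^2$ and signals with entries $0,\pm1$, formula (3) gives the value of the SOS hierarchy from level $2$ to a polynomially large level, up to a factor $n^\eta$. For fixed regularization, arbitrary signals and polynomially fewer than $k^{3/2}$ measurements, those levels gain only $o(k)$ over the second order cone relaxation. Theorems 2 and 3 do not depend on CS. They reduce positivity of pseudo-calibration in additive Gaussian models to a bound on inner products of independent planted signals.

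Several cases remain open. The proofs use a positive tolerance and do not cover $\epsilon=0$. Theorem 7 allows $n<k^2$, but we do not determine the threshold there. It also does not apply when $n$ is comparable to $m$, where the experiments of [1] show a gain from the semidefinite bound. Finally, the exponent $c(\eta)$ from our argument is very small, and we have not found the sharp tradeoff between the level and the number of measurements.
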